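# Half of the Cube Traps the Boltzmann Machine: Counting the Attractors of Natural Gradient Descent on the Exponential Family

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic relaxation minimizes the expected value of a function over a statistical model. Richer models are used in the hope that fewer local minima leave fewer places where the search can end. We show that this fails for natural gradient descent, even with exact gradients.

Our main theorem concerns the fully connected Boltzmann machine on $n$ bits and a function with independent Gaussian values. The relaxation has exactly one local minimum, yet with high probability at least $(1/2-o(1))2^n$ points attract an open set of trajectories. For the independence model the expected number is only $2^n/(n+1)$. For skewed laws, the fraction $1/2$ can be replaced by any constant below one.

We also prove that no small model avoids such traps. Every $k$-parameter exponential family able to concentrate on each of $N$ points has at least $N/(k+1)$ attracting points, on average, for a suitably scaled random ranking. Product models attain this bound. The same lower bounds hold for the local minima of variational inference at low temperature.

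**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization; G.3 [Mathematics of Computing]: Probability and Statistics

**General Terms:** Theory, Algorithms

**Keywords:** Natural Gradient, Stochastic Relaxation, Exponential Family, Boltzmann Machine, Variational Inference

## 1. INTRODUCTION

Malagò, Matteucci and Pistone [13] study model-based optimization through the landscape of $\mathbb E_p[f]$ on an exponential family. They prove that the natural gradient flow [2] reaches the global minimum when the sufficient statistics span $f$, and they derive the algorithm SNGD from this flow. For other functions, their working hypothesis is that the number of local minima measures the difficulty of the search. Behind it lies a basic question: how does the choice of the model affect the number of points at which the search can end?

The natural gradient has since become standard in black-box optimization [17] and reinforcement learning [8], but the available results do not answer this question.

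- For product models the flow is a replicator dynamics, whose stable equilibria are well understood [10].
- Malagò and Pistone [14] extend the flow across the boundary of the marginal polytope in certain cases.
- For misspecified models, [1, 16] prove convergence up to an approximation error.
- Mei et al. [15] give an exact condition for global convergence of a variant whose regression weights do not depend on the current density.
- Particular features can produce exponentially many local optima [4].

The mechanism we study needs no local optimum.

**Example (Three bits).** Let $f$ take the values $0,1,\dots,7$ at
$$000,\ 100,\ 110,\ 101,\ 111,\ 011,\ 010,\ 001,$$
in this order. Every point except $000$ is improved by some single flip. Use the model with all pairwise interactions, and let $u$ agree with $f$ except that $u(000)=8$. The sums of $u$ over the even and the odd points coincide, so $u$ is quadratic.

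The natural gradient at a density $p$ is the least squares fit of $f$ weighted by $p$. If $p\propto e^{-\lambda u}$ with $\lambda$ large, this fit nearly interpolates $f$ at the seven most likely points, so it is nearly $u$. Hence $\lambda$ keeps growing, and the flow converges to $100$, one flip away from the optimum.

The flow is following a surrogate that agrees with $f$ wherever the regression looks. This resembles the beliefs off the path of play in a sequential equilibrium [11]. A related feedback through learned representations appears in [19]. Descent methods are also known to converge to non-stationary singular points in low-rank optimization [12].

We prove that for exponential families the phenomenon is both unavoidable and widespread. Every model has at least $N/(k+1)$ traps for some function (Theorem 5). From the uniform distribution, the flow can end at one of the worst points (Theorem 6). Our main result is that, for the Boltzmann machine and a random function, almost every better-than-average point is a trap (Theorem 7). Thus adding pairwise interactions removes every spurious local minimum while multiplying the number of traps by a factor of order $n$.

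Section 2 fixes the notation, and Section 3 gives a criterion for a point to be a trap. Section 4 treats general models and Section 5 the Boltzmann machine. Section 6 discusses the scope of the results.

## 2. STOCHASTIC RELAXATION AND NATURAL GRADIENT FLOW

Let $\mathcal X$ have $N$ points, and let $V$ be the $(k+1)$-dimensional space spanned by the constants and the sufficient statistics $T=(T_1,\dots,T_k)$. The exponential family is
$$\mathcal E=\{p_h\propto e^{-h}:h\in V\}.$$
We assume throughout that the $T(x)$ are distinct vertices of the marginal polytope $P=\operatorname{conv}T(\mathcal X)$. Equivalently, the closure $\overline{\mathcal E}$ contains every point mass $\delta_x$. On $\{0,1\}^n$ this holds whenever $V$ contains the coordinates [13, Theorem 13].

A model on $\{0,1\}^n$ is *hierarchical* if $V$ is spanned by a set of square-free monomials that contains the coordinates and is closed under taking divisors. The *Boltzmann machine* is the model spanned by all monomials of degree at most two.

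Let $R(h)\in V$ be the weighted least squares fit of $f$, defined by
$$\sum_{y\in\mathcal X} e^{-h(y)}\,\bigl(f(y)-R(h)(y)\bigr)\,v(y)=0\qquad\text{for all }v\in V. \tag{1}$$
By [13, Proposition 11], the natural gradient flow of $\mathbb E_p[f]$ is, up to an irrelevant additive constant in $h$,
$$\dot h=R(h). \tag{2}$$
SNGD with exact covariances is the iteration $h\leftarrow h+\gamma R(h)$. The fit $R(h)$ is a convex combination of the finitely many interpolants of $f$ on affine bases of $T(\mathcal X)$ [3]. So the linear maps $f\mapsto R(h)$ are bounded uniformly in $h$, and the flow exists for all times.

**Definition 1.** *A point $x$ is a* trap *if both of the following hold.*

*(i) Under (2), $p_{h(t)}\to\delta_x$ for a nonempty open set of initial conditions.*

*(ii) Let $\pi_\tau\propto e^{-f/\tau}$. For all small $\tau>0$, the function $p\mapsto\mathrm{KL}(p\,\|\,\pi_\tau)$ has a local minimizer $p_\tau$ on $\mathcal E$, and $p_\tau\to\delta_x$ as $\tau\to0$.*

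Our counts include the global minimizer. For comparison, we record the elementary facts about local minima. Part (ii) below uses the classical fact that any two vertices of the Boolean quadric polytope are adjacent [18].

**Proposition 2.** *Let $f$ be injective.*

*(i) If $\delta_x$ is a local minimum of $\mathbb E_p[f]$ on $\overline{\mathcal E}$, then $f(x)<f(y)$ for every neighbor $y$ of $x$ in $P$.*

*(ii) For the Boltzmann machine, the global minimum is the only local minimum on $\overline{\mathcal E}$.*

PROOF. (i) Some $w\in V$ is nonnegative and vanishes exactly at $x$ and $y$. The limits of $p_{\lambda w+v}$ as $\lambda\to\infty$, with $v\in V$, give all proper mixtures of $\delta_x$ and $\delta_y$. The claim follows.

(ii) Let $q$ be a local minimum. The densities proportional to $q(y)\prod_i t_i^{y_i}$, with $t_i>0$, belong to $\overline{\mathcal E}$. Hence the multilinear polynomial
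$$\sum_y q(y)\,\bigl(f(y)-\mathbb E_q[f]\bigr)\prod_i t_i^{y_i}$$
has a local minimum, equal to zero, at $t=(1,\dots,1)$. It is harmonic, so it vanishes identically. Thus $f$ is constant on the support of $q$, and $q$ is a point mass.

The model is invariant under flipping bits, so assume $q=\delta_0$. For every nonempty set $I$ of bits, the function $\sum_{i\notin I}y_i+\sum_{i,j\in I}(y_i-y_j)^2$ vanishes exactly at $0$ and $1_I$. Every other point is therefore a neighbor of $0$, and (i) applies. □

## 3. PROPERTIES OF THE FLOW NEAR THE BOUNDARY

For $u,v\in V$, the *leading set* of $v$ under $u$ is the set of minimizers of $u$ on $\{v\ne0\}$. Far along the direction $u$, the equation (1) for $v$ sees only this set. The resulting limit is a form of the layered least squares of Vavasis and Ye [20].

Fix a basis $v_0=1,v_1,\dots,v_k$ of $V$ and nonempty sets $S_0=\{x\},S_1,\dots,S_k$. Assume that each index $j$ is of one of two kinds:

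- *plain*: $v_j=1$ on $S_j$;
- *balanced*: $v_j$ equals $1$ on half of $S_j$ and $-1$ on the other half.

Given compact intervals $I_j$ and numbers $\varepsilon_j>0$, define the boxes
$$\mathcal U=\Bigl\{\sum_{j\text{ plain}}u_jv_j: u_j\in I_j\Bigr\},\qquad 
\mathcal Z=\Bigl\{\sum_{j\text{ balanced}}\xi_jv_j:|\xi_j|\le\varepsilon_j\Bigr\}.$$
For $\xi\in\mathcal Z$, let $q_j$ be the density on $S_j$ proportional to $e^{-\xi}$, and define recursively
$$w_j=\mathbb E_{q_j}\Bigl[v_j\Bigl(f-\sum_{l<j}w_lv_l\Bigr)\Bigr]. \tag{3}$$

**Proposition 3.** *The point $x$ is a trap if the following conditions hold.*

*(a) $v_j$ vanishes on $S_l$ whenever $l<j$.*

*(b) Under every $u\in\mathcal U$, the leading set of each $v_j$ is $S_j$.*

*(c) For every $\xi\in\mathcal Z$, we have $w_j\in\operatorname{int}I_j$ for plain $j$, and $|w_j+\tanh\xi_j|<\tanh\varepsilon_j$ for balanced $j$.*

PROOF. Put $B_\lambda=\lambda\mathcal U+\mathcal Z$, which is a box with nonempty interior in $V$. Let $h=\lambda u+\xi\in B_\lambda$, and divide the equation (1) for $v_j$ by $\sum_{S_j}e^{-h}$. By (b) and compactness, the coefficients contributed by points outside $S_j$ tend to zero as $\lambda\to\infty$, uniformly in $u$ and $\xi$.

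By (a), the limiting system is triangular with unit diagonal, and its solution is (3). Hence there is $\lambda_0$ such that the coordinates of $R(h)$ satisfy the inequalities in (c), with a uniform margin, on every $B_\lambda$ with $\lambda\ge\lambda_0$.

Consider the moving box $B_{\lambda_0+t}$. A face belonging to a plain index moves with velocity equal to an endpoint of $I_j$, whereas $\dot h_j\in\operatorname{int}I_j$. On a face $\xi_j=\pm\varepsilon_j$, the derivative $\dot h_j$ has the opposite sign to $\xi_j$. So a trajectory starting in $B_{\lambda_0}$ remains in $B_{\lambda_0+t}$. By (b) for $j=0$ and compactness, $p_{h(t)}\to\delta_x$.

For part (ii) of Definition 1, put $\Phi(h)=\tau\,\mathrm{KL}(p_h\|\pi_\tau)$. Its derivative in the direction $v\in V$ is
$$-\operatorname{Cov}_{p_h}(f-\tau h,v)=-\operatorname{Cov}_{p_h}(R(h)-\tau h,v).$$
Thus $\Phi$ does not increase along the vector field $R(h)-\tau h$. For $\tau\le1/\lambda_0$, this field points strictly into $B_{1/\tau}$ on every face. Following it for a short time from a minimizer of $\Phi$ on that box gives an interior minimizer. The corresponding densities tend to $\delta_x$ as $\tau\to0$. □

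**Remark.** For $0<\gamma\le1$, the function $\xi-\gamma\tanh\xi$ is odd and increasing. The same inequalities therefore show that $h\mapsto h+\gamma R(h)$ sends $B_\lambda$ into $B_{\lambda+\gamma}$. So $x$ also attracts an open set under the discrete iteration. If there are no balanced indices, this holds for every $\gamma>0$.

**Corollary 4.** *Suppose that, under some $u\in V$, the functions $v_0=1,v_1,\dots,v_k\in V$ have distinct singleton leading sets $\{x_0\},\dots,\{x_k\}$. If $f(x_j)=u(x_j)$ for all $j$, then $x_0$ is a trap.*

PROOF. Sort the functions by $u(x_j)$ and normalize them so that $v_j(x_j)=1$. Then (a) holds, so they form a basis. The solution of (3) gives the coordinates of $u$. A small box $\mathcal U$ centered at $u$ satisfies (b) and (c). □

**Example (Marginal product models).** Partition the bits into blocks, and let $V$ consist of the sums of functions of single blocks, as in ECGA [7]. Exactly $k$ points $y$ differ from a given $x$ in a single block. For injective $f$, the point $x$ is a trap if and only if it is better than all of them.

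Sufficiency follows from Corollary 4, applied to the additive interpolant at $x$ and these $k$ points, with the indicators of block states as the $v_j$. For necessity, $R(h)$ is, up to a constant, the sum of the conditional expectations of $f$ given each block. If $p_{h(t)}\to\delta_x$, then $h(y)-h(x)$ tends to $+\infty$ while its derivative tends to $f(y)-f(x)$.

For a uniformly random ranking, the expected number of traps is therefore $N/(k+1)$. For the independence model this is the familiar count $2^n/(n+1)$ of local optima [9].

## 4. TRAPS IN GENERAL MODELS

The value just computed separates local minima from traps in every model.

**Theorem 5.** *Let $\rho:\mathcal X\to\{1,\dots,N\}$ be a uniformly random bijection. Put $f=-\epsilon^{\rho}$, where $\epsilon>0$ is small enough in terms of the model. Then*
$$\mathbb E\,\#\{x:\delta_x\text{ is a local minimum}\}\ \le\ \frac{N}{k+1}\ \le\ \mathbb E\,\#\{x:x\text{ is a trap}\}.$$
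*The bound on traps is attained by every marginal product model.*

PROOF. Each vertex of $P$ has at least $k$ neighbors, so the first inequality follows from Proposition 2(i). The equality case is the preceding example. We prove the second inequality in three steps.

Call $(x_0,\dots,x_k)$ a *flag* if there are sets $\mathcal X=X_0\supset\dots\supset X_k=\{x_k\}$, with $x_j\in X_j$, and functions $g_0,\dots,g_{k-1}\in V$ such that
$$g_j(x_j)=-1,\qquad g_j\ge0\text{ on }X_j\setminus\{x_j\},\qquad X_{j+1}=X_j\cap\{g_j=0\}.$$
Fix such data for each of the finitely many flags.

*Every total order has an increasing flag that starts at its first point.* Suppose $T(X_j)$ has affine dimension $k-j\ge1$, and let $x_j$ be the first point of $X_j$. Since $T(x_j)$ is a vertex of $P$, it lies outside $Q=\operatorname{conv}T(X_j\setminus\{x_j\})$.

If $Q$ has dimension $k-j$, choose a facet inequality of $Q$ violated by $T(x_j)$. Otherwise choose an affine function that vanishes on $Q$ but not at $T(x_j)$. After scaling, this gives $g_j$, and $T(X_{j+1})$ has dimension $k-j-1$. Since $T$ is injective, $X_k$ is a singleton.

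*If $\rho$ increases along a flag, then $x_0$ is a trap.* The function $u=f(x_k)+\sum_{j<k}c_jg_j$ interpolates $f$ on the flag when
$$c_j=f(x_k)-f(x_j)+\sum_{j<l<k}c_lg_l(x_j).$$
Downward induction gives $c_j=\epsilon^{\rho(x_j)}(1+O(\epsilon))$. A point $y$ outside the flag lies in some $X_j\setminus X_{j+1}$ and has $g_j(y)>0$. Hence
$$u(y)=\epsilon^{\rho(x_j)}\bigl(g_j(y)+O(\epsilon)\bigr)>0.$$
On the flag, $u=f<0$. By triangularity the flag is an affine basis. Apply Corollary 4 to the constant function and the Lagrange functions of this basis at $x_1,\dots,x_k$.

*Counting.* We use random sampling in the manner of Clarkson and Shor [5]. Condition on $\rho(x)=r$. Generate the ranking from a uniformly random order of the other points and an independent uniformly random $(r-1)$-subset $Z$ of them. Rank $Z$ first, then $x$, then the rest, using the random order within each part.

Before revealing $Z$, choose a flag that starts at $x$ and increases in the random order. If its other $k$ points avoid $Z$, it also increases for $\rho$. Therefore
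$$\mathbb P(x\text{ is a trap})\ \ge\ \frac1N\sum_{r=1}^N\frac{\binom{N-r}{k}}{\binom{N-1}{k}}=\frac1{k+1}.\qquad\square$$

Very poor traps can also be reached from the initial condition used by SNGD.

**Theorem 6.** *For every hierarchical model there is a nonempty open set of functions $f$ with the following property. The flow started at the uniform distribution converges to $\delta_0$, although $f(y)<f(0)$ for all but at most $(n+1)(k+1)$ points $y$.*

PROOF. Let $u(y)=\sum_i y_i$. Under $u$, the leading set of $\prod_{i\in I}y_i$ is $\{1_I\}$. Remove these $k+1$ points, and let $\mu_r$ be the uniform density on the remaining points of weight $r$, whenever there are any.

By Carathéodory's theorem, some density $\nu_r$, supported on at most $k+1$ of those points, has the same mean of $T$ as $\mu_r$. Put
$$f=u+K\sum_r(\nu_r-\mu_r),\qquad K>n2^n.$$
Then $f<0=f(0)$ outside a set of at most $(n+1)(k+1)$ points.

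The weights $e^{-tu}$ are constant on each level of $u$, so (1) gives $R(tu)=u$. The trajectory from $h=0$ is thus $h(t)=tu$. Corollary 4 applies, and at time $\lambda_0$ this trajectory is in the interior of $B_{\lambda_0}$. That fact, the uniform margin in the proof of Proposition 3, and the strict inequalities $f(y)<f(0)$ all survive small changes of $f$. □

## 5. TRAPS OF THE BOLTZMANN MACHINE

For the Boltzmann machine, Theorem 5 gives a fraction of order $n^{-2}$ and needs a steep scaling of the values. We now obtain a constant fraction for ordinary random functions, including the random energy model [6].

**Theorem 7.** *Let the values $f(y)$, $y\in\{0,1\}^n$, be independent copies of a random variable $F$ with mean $\mu$. Assume that $F$ has an almost everywhere continuous density and that $\mathbb E e^{c|F|}<\infty$ for some $c>0$. Then, for the Boltzmann machine,*
$$\mathbb E\,\#\{x: f(x)<\mu\text{ and }x\text{ is not a trap}\}=o(2^n).$$
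*In particular, with probability tending to one, the relaxation has exactly one local minimum and there are at least $(\mathbb P(F<\mu)-o(1))\,2^n$ traps.*

Corollary 4 would require about $n^2/2$ particular points to be worse than $x$. Instead, we arrange for almost all equations (3) to average $f$ over large leading sets, so that they see only $\mu$. This requires exact ties in the surrogate, and the balanced equations provide a restoring force that maintains them. The remaining equations involve few points for each bit, and we have many choices for those points.

### 5.1 The Surrogate

Take $x=0$, let $n$ be large, and put
$$m=\lceil2\log_2\log n\rceil,\qquad M=m^3,\qquad d=m^{120}.$$
Implied constants in Sections 5.1 and 5.2 are absolute.

A *cell* consists of four bits $c=c_1c_2c_3c_4$. Define
$$g(c)=3c_1(1-c_2)+(1-3c_1+2c_2)(c_3+c_4)+c_3c_4,\qquad \ell(c)=2c_2+c_3+c_4.$$
The values of $g$ are as follows.

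| $c_1c_2$ | $c_3+c_4=0$ | $c_3+c_4=1$ | $c_3+c_4=2$ |
|---|---|---|---|
| 00 | 0 | 1 | 3 |
| 01 | 0 | 3 | 7 |
| 10 | 3 | 1 | 0 |
| 11 | 0 | 0 | 1 |

The zeros of $g$ are $0000,0100,1100,1011,1110,1101$. At these states $\ell$ equals $0,2,2,2,3,3$, respectively.

We use four linear functions of a cell, each with an associated set $E$ of states.

| function | $E$ |
|---|---|
| $\varphi_1=c_2-c_1+(c_3+c_4)/2$ | $\{0100\}$ |
| $\varphi_2=c_1-(c_3+c_4)/2$ | $\{1100\}$ |
| $\varphi_3=(c_3+c_4)/2$ | $\{1011\}$ |
| $\varphi_4=c_3-c_4$ | $\{1110,1101\}$ |

On each of the three singletons, the associated function equals $1$ and the other three vanish. Also $\ell=2(\varphi_1+\varphi_2+\varphi_3)$.

Call the eleven states with $g\le1$ *nodes*. Seven have $c_1=1$, and the four with $c_1=0$ are affinely independent. A quadratic vanishing at the first seven vanishes on the whole face $c_1=1$, so it equals $1-c_1$ times an affine function. If it also vanishes at the other four, it is zero. The nodes therefore determine a Lagrange basis $(\psi_c)$ of the eleven-dimensional space of quadratics on a cell.

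Choose a *core* consisting of one bit $s$, of $m$ cells $c^1,\dots,c^m$, and of $d$ *option bits* $\sigma_a$. The remaining bits $z_i$ form the *bulk*. Give each bulk bit a *key* $C_i$, which is a set of $m$ option bits. Write $L=\sum_b\ell(c^b)\le4m$, and let $|\cdot|$ denote Hamming weight. Define the quadratic function
$$u^*=M^3A_3+M^2A_2+MA_1+A_0,$$
where
$$\begin{aligned}
A_3&=\sum_i z_i\Bigl(2-s+\sum_{a\in C_i}(1-\sigma_a)\Bigr),\\
A_2&=\sum_b g(c^b),\\
A_1&=(1-s)(L+2|\sigma|)+\tfrac72 s,\\
A_0&=5m|\sigma|+\kappa L,\qquad \kappa=3m-|\sigma|-(2m-\tfrac12)|z|.
\end{aligned}$$

Call each cell and each option bit a *block*. An *elementary function* $\varphi$ is either one of $\varphi_1,\dots,\varphi_4$ on some cell, or an option bit. For an option bit, $E(\varphi)$ is the state in which it is on. Put
$$\tilde\psi_{1110}=\psi_{1110}-\tfrac12s\varphi_4,\qquad \tilde\psi_{1101}=\psi_{1101}+\tfrac12s\varphi_4,$$
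and $\tilde\psi_c=\psi_c$ for the other nodes. Let $H$ be the set of the $2^m$ configurations in which every cell is $1110$ or $1101$.

The next table defines the functions $v_j$ and the sets $S_j$. Points are described by the bits that are on, and $+$ combines such descriptions.

| type | $v_j$ | $S_j$ |
|---|---|---|
| 1 | $1$ | the point $0$ |
| 2 | $\tilde\psi_c$ on cell $b$, for a node $c\neq0000$ | cell $b$ in state $c$, with $s$ on exactly when $c=1111$ |
| 3 | $\sigma_a$ | $\sigma_a$ |
| 4 | $s$ | $s$ |
| 5 | $s\varphi$ | $s+E(\varphi)$ |
| 6 | $\varphi\varphi'$, from different blocks | $s+E(\varphi)+E(\varphi')$ |
| 7 | $z_i$ | $b_i:=z_i+s+C_i$ |
| 8 | $z_i(1-s)$, or $z_i(1-\sigma_a)$ with $a\in C_i$ | $b_i$ with $s$, respectively $\sigma_a$, switched off |
| 9 | $z_i\varphi$, with $\varphi$ on a cell | $b_i+E(\varphi)$ |
| 10 | $z_i\sigma_a$, with $a\notin C_i$ | $b_i+\sigma_a+H$ |
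| 11 | $z_iz_{i'}$, with $i<i'$ | $z_i+z_{i'}+s+(C_i\cap C_{i'})+H$ |

The balanced indices are those of types 5, 6 and 9 that contain a factor $\varphi_4$. All others are plain.

Number the functions of types 1–6 as $0,\dots,k_0$, in nondecreasing order of the value of $u^*$ on $S_j$, and set $\varepsilon_j=m^{j-k_0-5}$. Next, for each bulk bit, list:

- its function of type 7, with $\varepsilon_j=m^{-4}$;
- its plain functions of types 8 and 9, with $\varepsilon_j=m^{-3}$;
- its balanced functions, with $\varepsilon_j=m^{-2}$.

Types 10 and 11 come last. The following verification is carried out in the appendix.

**Proposition 8.** *For large $n$ and any choice of keys, the following hold.*

*(i) The $v_j$ form a basis of $V$, and the expansion $u^*=\sum_j u_j^*v_j$ involves only plain functions of types 1–9.*

*(ii) If $j$ has type 1–9, then $\sum_{l<j}\varepsilon_l|v_l|=O(\varepsilon_j/m)$ on $S_j$. At every point, the sum of $\varepsilon_l|v_l|$ over types 1–9 is $O((1+|z|)/m)$.*

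*(iii) Take $I_j=[u_j^*-\varepsilon_j,u_j^*+\varepsilon_j]$ for plain $j$ of types 1–9. Take $I_j=[M^4/2,J]$ for types 10 and 11, with any $J>M^4/2$. Then conditions (a) and (b) of Proposition 3 hold.*

### 5.2 A Sufficient Condition on the Function

Put $\chi_j=1$ for balanced $j$ and $\chi_j=0$ for plain $j$.

**Proposition 9.** *For large $n$, the point $0$ is a trap if the following hold.*

*(H1) For $j$ of type 1–9, we have $|f-u^*-\chi_j|\le\varepsilon_j/m$ on $S_j$.*

*(H2) For $j$ of type 10 or 11, the average of $f$ on $S_j$ is at least $\frac34M^4$, and the average of $|f|$ is at most $\sqrt m\,M^4$.*

PROOF. Only condition (c) of Proposition 3 remains to be checked. Fix $\xi\in\mathcal Z$. For types 1–9, we also show by induction that $|w_j-u_j^*|\le2\varepsilon_j$. Equation (3), condition (a), (H1) and Proposition 8(ii) give
$$w_j-u_j^*=\mathbb E_{q_j}\Bigl[v_j\Bigl(f-u^*-\sum_{l<j}(w_l-u_l^*)v_l\Bigr)\Bigr]=\chi_j\,\mathbb E_{q_j}[v_j]+O(\varepsilon_j/m).$$
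For plain $j$, this proves both (c) and the induction step.

For balanced $j$, we have $u_j^*=0$, and $\xi=\xi_jv_j+O(\varepsilon_j/m)$ on $S_j$. Since $v_j$ takes each sign equally often,
$$w_j=-\tanh\xi_j+O(\varepsilon_j/m).$$
This again proves both claims.

Now let $j$ have type 10 or 11. On $S_j$, all other functions of these two types vanish. The functions of types 1–9 contribute $u^*+O(1/m)=O(mM^3)$ to the sum in (3). Moreover $\xi=O(1/m)$ on $S_j$, so $q_j$ is uniform up to a factor $1+O(1/m)$. By (H2),
$$w_j\ge\tfrac34M^4-O(M^4/\sqrt m)-O(mM^3)>M^4/2.$$
Finally, choose $J$ larger than all these $w_j$ as $\xi$ ranges over the compact set $\mathcal Z$. □

### 5.3 Choosing the Core and the Keys

PROOF OF THEOREM 7. By symmetry, take $x=0$. Condition on $f(0)=f_0<\mu$, where the density of $F$ is positive and continuous at $f_0$. By dominated convergence, it suffices to show that $0$ is a trap with conditional probability tending to one.

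Replace $f$ by $M^4(f-f_0)/(\mu-f_0)$, which does not change the traps. Then $f(0)=0=u^*(0)$, and all other values have mean $M^4$. Each interval prescribed by (H1) lies within $O(M^3)$ of zero, hence within $o(1)$ of $f_0$ on the original scale. So for large $n$, a given point of $S_j$, with $j\ne0$, meets its requirement with probability at least $\varepsilon_jm^{-14}$.

*The core.* Form $\lfloor n/(1+4m+d)\rfloor=n^{1-o(1)}$ disjoint candidate cores. For each candidate, the requirements of types 1–6 concern at most $4k_0=m^{O(1)}$ nonzero points, all supported within that candidate. They hold simultaneously with probability at least
$$\exp(-m^{O(1)})=n^{-o(1)}.$$
The candidates are independent, so with probability tending to one some candidate succeeds. Use the first such candidate as the core.

*The keys.* Greedily choose a family $\mathcal C$ of $m$-sets of option bits, any two of which share at most $m-2$ elements. Its size satisfies
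$$|\mathcal C|\ge\binom dm\big/(md)\ge m^{118m}.$$
For a bulk bit $i$ and a candidate key in $\mathcal C$, the requirements of types 7–9 concern $6m+2$ points. Their target values do not depend on the other keys.

These sets of points are disjoint for different pairs of a bulk bit and a key. None of the points has been examined before, because each has both a core bit and a bulk bit on. Each candidate therefore succeeds independently, with probability at least $m^{-18(6m+2)}\ge m^{-109m}$. The probability that some bulk bit has no successful key is at most
$$n\exp(-m^{9m})=o(1).$$
Choose the first successful key for each bulk bit. Now (H1) holds.

*The averages.* Every point in a set of type 10 or 11 has a bulk bit on and all $m$ cells nonzero, so none has been examined. There are at most $n^2$ such sets, each of size $2^m\ge(\log n)^2$. By the exponential moment assumption and Chernoff's bound, each violates (H2) with probability at most $2\exp(-c'2^m)$. Here $c'>0$ depends only on $f_0$ and the law of $F$. A union bound gives (H2) with probability tending to one.

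Proposition 9 now shows that $0$ is a trap. The last assertion of the theorem follows from Markov's inequality, the law of large numbers and Proposition 2(ii). □

**Remark.** Under the rescaling above, a fixed step size $\gamma$ becomes $\gamma(\mu-f_0)/M^4$, which is eventually less than one. By the remark in Section 3, the same count of attracting points holds for SNGD with exact covariances and any fixed step size.

## 6. DISCUSSION AND FUTURE DIRECTIONS OF RESEARCH

Local minima and traps respond differently to the choice of the model. In the setting of Theorem 5, marginal product models have the most locally minimal point masses that their dimension allows, and the fewest traps. The Boltzmann machine has no spurious local minimum, yet a random function gives it a positive fraction of the cube as traps. For a sufficiently skewed bounded law, that fraction is arbitrarily close to one. By Definition 1(ii), every trap also yields a collapsed local optimum of variational inference.

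The results have limits. Theorem 7 is asymptotic, and its construction needs extremely large $n$. It gives no useful lower bound on the size of a basin or on the temperature below which Definition 1(ii) applies. The uniform initial condition is covered only by the specially constructed functions of Theorem 6. All gradients are exact, and we make no claim about finite populations.

Three questions remain open here. Can a positive fraction of the worse-than-average points be traps of the Boltzmann machine? Does Theorem 7 extend to models of every fixed degree? What is the rank of the point reached from the uniform distribution when the function is random?

## APPENDIX

## A. PROOFS

**Proof of Proposition 8**

(i) The elementary functions of a block form a basis of its linear functions. Hence types 1–6 form a basis of the quadratics on the core, since replacing $\psi_c$ by $\tilde\psi_c$ only adds multiples of functions of type 5. For each $i$, types 7–10 form a basis of $z_i$ times the affine functions on the core. Type 11 supplies the remaining monomials.

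Both $g$ and $\ell$ take equal values at $1110$ and $1101$, so the corrections in $\tilde\psi_c$ cancel in their expansions. Together with $\ell=2(\varphi_1+\varphi_2+\varphi_3)$, this shows that $u^*$ uses only plain functions of types 1–9.

(ii) The $v_j$ are bounded by an absolute constant. For types 1–6, the first estimate is a geometric sum. These types contribute $O(m^{-5})$ in total.

On a set of type 7, no earlier function involving a bulk bit is nonzero. On a plain set of type 8 or 9, the only such function is $z_i$. On a balanced set of type 9, there are also the three plain functions $z_i\varphi_r$ of the same cell. This proves the first estimate.

Each bulk bit that is on contributes $O(m)$ functions of types 7–9, each with $\varepsilon_l\le m^{-2}$. This proves the second estimate.

(iii) Fix $u\in\mathcal U$. Every $S_j$ with more than one point has $s=1$, and its points differ only by exchanging $1110$ and $1101$ in some cells. Every plain function is invariant under these exchanges when $s=1$. So $u$ is constant on $S_j$.

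Let $y$ minimize $u$ on $\{v_j\ne0\}$. We first determine which bulk and option bits can be on at $y$.

Switching off a bulk bit lowers $M^3A_3$ by at least $M^3$ and raises $A_0$ by at most $8m^2$. It changes the perturbation from types 1–9 by $O(1/m)$, and it does not raise the terms of types 10 and 11. Hence only the bulk bits occurring in $v_j$ are on, and $|z|\le2$.

If $z=0$, switching off an option bit lowers $u^*$ by at least $5m-L\ge m$. If $z_i=1$ and $a\notin C_i$, switching off $\sigma_a$ saves at least $M^4/2$ and costs $O(M^3)$. So an option bit that is on, and does not occur in $v_j$, requires $z\ne0$ and belongs to the key of every bulk bit that is on.

On the remaining candidates, $|\sigma|\le m+1$ and the terms of types 10 and 11 are constant. Each $A_r$ takes values in $\frac12\mathbb Z$ of size $O(m^2)=o(M)$, and the perturbation is $O(1/m)$. Therefore $y$ minimizes $(A_3,A_2,A_1,A_0)$ lexicographically among the candidates. We go through the types.

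*Types 1, 3 and 4.* Here $A_2=0$ is attainable. Minimizing $A_1$ and then $A_0$ gives the listed point, because $0000$ is the only common zero of $g$ and $\ell$.

*Type 2.* The function $\psi_c$ vanishes at all other nodes, and every state that is not a node has $g\ge3$. So minimizing $A_2$ puts the cell in state $c$. The least value of $A_1$ is then $\ell(c)$ if $s=0$, and $7/2$ if $s=1$. We have $\ell(c)\le3$ at every node except $1111$, where $\ell=4$. This gives the listed point. The two corrected functions are unchanged when $s=0$, and their value $A_1=3$ there beats every point with $s=1$.

*Types 5 and 6.* Again $A_2=0$ is attainable. In type 6, two blocks are nonzero, so $s=0$ would give $A_1\ge4$. Thus $s=1$ in both types. Since $\kappa>0$, it remains to minimize $L$. Among the zeros of $g$ where $\varphi_r\ne0$, the minimizers of $\ell$ form exactly $E(\varphi_r)$.

*Types 7–9.* Minimizing $A_3$ switches on $s$ and all of $C_i$, except for the bit excluded in type 8. Then $A_2=0$ and $\kappa\ge1/2$. Minimizing $L$ gives the listed set.

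*Types 10 and 11.* Minimizing $A_3$ switches on $s$ and all permitted option bits, and again $A_2=0$. Now $\kappa=-1/2$ in type 10, and $\kappa\le1-m$ in type 11. So $L$ is maximized over the zeros of $g$, which gives $H$.

In every case the minimizers lie in $S_j$. Since $u$ is constant on $S_j$, condition (b) follows.

For (a), note that the sets $S_j$ are pairwise disjoint. If $l<j\le k_0$, the value of $u^*$ on $S_l$ is at most its value on $S_j$. By (b), $v_j$ must then vanish on $S_l$.

Functions of types 7–9 vanish on the sets of types 1–6, and on the sets of types 7–9 belonging to other bulk bits. By the table of the $\varphi_r$, they also vanish on the earlier sets of their own bulk bit. Finally, a function of type 10 or 11 vanishes on every listed set except its own. □
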